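\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}_\sigma}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Dimension-Free Optimal Rates for Differentially Private\\ Non-Convex Federated Learning with Factorized Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Client-level differential privacy limits how close federated training can come to a stationary point. For $N$ clients with non-convex losses, Liang et al.\ proved a gradient norm of order $(\sqrt{d_\sigma}/N\varepsilon)^{1/2}$, where $d_\sigma$ is the effective dimension of Laplacian smoothing. Later work raised the exponent to $2/3$. We show that the exponent is $1$, as for convex losses, whenever the client gradients factor through a Hilbert space. Our first-order method reaches gradient norm $\tO(\Gamma_\sigma/N\varepsilon)$, where $\Gamma_\sigma$ is a Hilbert--Schmidt norm of the factorization that can be independent of the model size. This rate is optimal up to logarithms among all private algorithms. It gives $\tO(L\sqrt\kappa/N\varepsilon)$ for any smooth $L$-Lipschitz loss when the clients lie within $\chi^2$-divergence $\kappa$ of a public distribution. It gives $\tO(p/N\varepsilon)$ for spectrally penalized networks of constant depth and any width, with entire activations and $p$-dimensional inputs. Without a factorization, the bound reduces to the known $2/3$ rate. The main tool is a post-processing scheme that lets a Gaussian mechanism answer \emph{adaptively} chosen queries with only polylogarithmically more error than fixed ones.
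\end{abstract}

\section{Introduction}

Federated learning trains one model on data held by many clients \cite{fedavg}. The trained model can still reveal those data, so the aggregated updates are perturbed to guarantee differential privacy (DP) \cite{dmns}. The perturbation costs accuracy in two ways. It is added to every parameter, and it is drawn again in every round.

Liang, Wang, Gu, Osher and Yao \cite{liang} address the first cost. Their method, DP-Fed-LS, multiplies the noisy update by $\A^{-1}$, where $\A=\mathbf I+\sigma\mathbf L$ and $\mathbf L$ is the Laplacian of the $d$-cycle. For non-convex losses, the privacy term of their main theorem \cite[Theorem 3]{liang} bounds $\|\nabla f\|_{\A^{-1}}$ by $\tO((\sqrt{d_\sigma}/N\varepsilon)^{1/2})$, where $d_\sigma=\operatorname{tr}\A^{-1}$. Gradient-difference methods reduce the second cost and raise the exponent to $2/3$ \cite{arora,tran,diff2}. Estimating one gradient costs only $\sqrt{d_\sigma}/N\varepsilon$.

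One could hope to remove the second cost entirely by perturbing the objective once and optimizing the result. The difficulty is that the optimizer then fits the noise. A union bound over the parameter space controls this effect, but it brings back the ambient dimension $d$ and so undoes the benefit of smoothing. We remove both costs together. Our contributions are as follows.

\begin{itemize}
\item We give a \emph{telescoping correction} of the Gaussian mechanism. It answers $Q$ adaptive queries about a mean in a Hilbert space, each with error $\tO(\sqrt{\log Q}/N\varepsilon)$, in any dimension (Proposition~\ref{prop:oracle}).

\item The resulting algorithm, DP-Fed-TC, finds a point with $\|\nabla f\|_{\A^{-1}}=\tO(\Gamma_\sigma/N\varepsilon)$ when the gradients are factorized (Theorem~\ref{thm:main}). Only an unfactorized remainder is charged the $2/3$ rate. The quantity $\Gamma_\sigma$ also replaces $L\sqrt{d_\sigma}$ in the convex and strongly convex bounds of \cite{liang}.

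\item We prove a matching lower bound for all private algorithms (Theorem~\ref{thm:lower}).

\item We compute $\Gamma_\sigma$ in two settings, one with arbitrary losses and one with arbitrary bounded data. In both, the error is of order $1/N\varepsilon$ and depends on the number of parameters only logarithmically (Section~\ref{sec:examples}).
\end{itemize}

Table~\ref{tab} compares the rates. Our improvement over the exponent $2/3$ requires a factorization. For the class of all smooth Lipschitz losses, Theorem~\ref{thm:main} matches that exponent and does not improve it. We also use exact local gradients from every client, so the sampling terms of \cite{liang} do not arise.

\begin{table}[ht]
\centering
\caption{Gradient norm for non-convex losses, with $n=N\varepsilon$. Logarithms and regularity constants are omitted. Bounds involving $\sigma$ are in the $\A^{-1}$ norm, which is Euclidean for $\sigma=0$. The bound of \cite{liang} is stated with $\operatorname{tr}\A^{-2}$, which is within a constant factor of $d_\sigma$ (Appendix~\ref{app:lower}).}
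\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Method & Setting & Gradient norm\\
\midrule
DP-Fed-LS \cite{liang} & smooth, Lipschitz & $(\sqrt{d_\sigma}/n)^{1/2}$\\
Gradient differences \cite{arora,diff2} & smooth, Lipschitz & $(\sqrt d/n)^{2/3}$\\
Warm start, exponential time \cite{luw} & also a minimizer in a known ball & $d^{2/3}/n$\\
\midrule
DP-Fed-TC & smooth, Lipschitz & $(\sqrt{d_\sigma}/n)^{2/3}$\\
DP-Fed-TC & factorized gradients & $\Gamma_\sigma/n$ (optimal)\\
DP-Fed-TC & $\chi^2$-heterogeneity $\kappa$ & $\sqrt\kappa/n$\\
DP-Fed-TC & networks on $\R^p$, any width & $\min\{p,\sqrt{d_\sigma}\}/n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Background and Related Works}

\textit{Private Stationary Points.} The exponent $2/3$ is due to Arora et al.\ \cite{arora} and Tran and Cutkosky \cite{tran}, and to Murata and Suzuki \cite{diff2} in the distributed setting. It is still the benchmark in recent work \cite{xu}. Lowy, Ullman and Wright \cite{luw} improve on it for $d<N\varepsilon$ with the exponential mechanism. They also reach $\sqrt d/N\varepsilon$ under quasar-convexity or Kurdyka--{\L}ojasiewicz conditions. Both \cite{arora} and \cite{luw} give rank-dependent and dimension-free bounds for generalized linear models, the latter with exponents below $1/2$. We impose no convexity-type condition. Our estimator for the remainder is the gradient-difference estimator of \cite{arora,diff2}.

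\medskip\noindent\textit{Shaping the Noise.} Laplacian smoothing was introduced in \cite{osher} and applied to private learning in \cite{wang,liang}. Noise correlated across queries is the basis of factorization mechanisms \cite{matrix,enu} and of the Gaussian process mechanism of Hall, Rinaldo and Wasserman \cite{hrw}, which is the noise we use. These mechanisms remain private when the queries are adaptive, but they need not remain accurate. Representing networks in a Hilbert space through power series is an idea we take from Zhang, Lee and Jordan \cite{zlj}. We additionally track a Hilbert--Schmidt norm.

\medskip\noindent\textit{Adaptive Queries.} Private multiplicative weights and related iterative constructions \cite{hr,gru} update a hypothesis only when it errs. They tolerate adaptivity, also for vector-valued queries \cite{ghazi}, with error of order $N^{-1/2}$. The reusable holdout \cite{holdout} and the Ladder \cite{ladder} protect a test set by letting it influence the answers only rarely. We borrow the lazy updates and the description-length argument of these works, together with the classical perceptron mistake bound. The new step is to apply them to differences of successive noisy copies, so that the numbers of updates bound one another and decay geometrically.

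\section{Private Federated Learning with Telescoping Corrections}

We minimize $f(w)=\frac1N\sum_{j=1}^Nf_j(w)$ over $w\in\R^d$, where $f_j$ is the loss of client $j$. Let $e_1,\dots,e_d$ be a real orthonormal eigenbasis of $\A^{-1}$, with eigenvalues
\[
\Lambda_i=\frac1{1+4\sigma\sin^2(\pi i/d)}\in(0,1].
\]
Write $\|v\|_*^2=\|v\|_{\A^{-1}}^2=\sum_i\Lambda_i\ip v{e_i}^2$. The admissible clients are described by the following definition.

\begin{definition}[Factorization]\label{def:fact}
A factorization consists of a set $\cW\subseteq\R^d$, a real Hilbert space $\cH$, bounded linear maps $\Phi(w):\cH\to\R^d$, a vector field $u$, and constants $L_r,\beta_r$, all public. A client is \emph{admissible} if it holds a decomposition
\[
\nabla f_j(w)=u(w)+\Phi(w)\theta_j+r_j(w)\qquad(w\in\cW)
\]
in which $\|\theta_j\|\le1$, $\|r_j(w)\|\le L_r$, and $r_j$ is $\beta_r$-Lipschitz. The constants $L_r,\beta_r$ are both positive or both zero. In the second case the factorization is \emph{exact}. We set
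\[
\Gamma_\sigma=\sup_{w\in\cW}\|\A^{-1/2}\Phi(w)\|_{\HS}
\le\sup_{w\in\cW}\min\big\{\|\Phi(w)\|_{\HS},\ \sqrt{d_\sigma}\,\|\Phi(w)\|_{\op}\big\}.
\]
\end{definition}

The $L$-Lipschitz, $\beta$-smooth clients of \cite{liang} are admissible with $u=0$, $\Phi=0$ and $(L_r,\beta_r)=(L,\beta)$. Below, $\theta$ and $r$ denote the averages of the $\theta_j$ and of the $r_j$.

Fix a privacy level $\rho>0$ and a failure probability $\zeta\in(0,1)$. Let $F_0,\beta>0$ be the gap and smoothness bounds of Section~\ref{sec:conv}. Put
\begin{equation}\label{eq:gamma0}
\alpha=\frac1{N\sqrt\rho},\qquad
\gamma_0=\Gamma_\sigma\alpha+L_r\sqrt{d_\sigma}\,\alpha+\big(F_0\beta_rL_rd_\sigma\alpha^2\big)^{1/3},
\end{equation}
and assume $0<\gamma_0<\infty$. Algorithm~\ref{alg} uses the parameters
\begin{gather*}
Q=d\lceil F_0\beta/\gamma_0^2\rceil,\qquad H=\lceil\log_2(2+\alpha^{-2})\rceil,\qquad\lambda=\log(24QH/\zeta),\\
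\nu^2=6H\alpha^2,\qquad\tau^2=32\lambda\nu^2,\qquad\gamma=42H^{3/2}\sqrt\lambda\,\gamma_0,\\
T=\lceil F_0\beta/\gamma^2\rceil,\qquad\eta=\min\{\gamma/\beta,\sqrt{F_0/\beta}\}.
\end{gather*}
If there is a remainder, it also uses
\[
m=\lceil L_r/(\beta_r\eta)\rceil,\qquad M=\lceil T/m\rceil,\qquad\nu_1^2=6ML_r^2\alpha^2,\qquad\nu_2^2=6T\beta_r^2\eta^2\alpha^2.
\]
For an exact factorization we set $\hat r^t=0$.

The server keeps $H$ noisy copies of $\theta$:
\[
Y_\ell(q)=\ip\theta q+\nu G_\ell(q)\quad(\ell=1,\dots,H),\qquad Y_0=0.
\]
Here the $G_\ell$ are independent centered Gaussian processes on $\cH$ with covariance $\ip q{q'}$. When $\cH$ is finite-dimensional, they are inner products with standard Gaussian vectors.

\begin{algorithm}[ht]
\caption{DP-Fed-TC}\label{alg}
\begin{algorithmic}
\STATE \textbf{function} \textsc{Answer}$(q)$ \hfill ($\|q\|=1$; the vectors $c_1,\dots,c_H\in\cH$ start at $0$ and persist)
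\FOR{$\ell=1$ \textbf{to} $H$}
\WHILE{$E=Y_\ell(q)-Y_{\ell-1}(q)-\ip{c_\ell}q$ satisfies $|E|>\tau$}
\STATE $c_\ell\leftarrow c_\ell+\tau\operatorname{sign}(E)\,q$
\ENDWHILE
\ENDFOR
\STATE return $\ip{c_1+\dots+c_H}q$
\medskip
\STATE \textbf{Server:}
\FOR{$t=0$ \textbf{to} $T-1$}
\STATE \textbf{if} $w^t\notin\cW$, output $w^t$ and stop
\STATE collect $\Phi(w^t)\theta$ and $r(w^t)$ by averaging over the clients
\STATE for $i=1,\dots,d$: $v_i\leftarrow\Phi(w^t)^*e_i$ and $a_i\leftarrow\|v_i\|\cdot\textsc{Answer}(v_i/\|v_i\|)$, with $a_i=0$ if $v_i=0$
\STATE \textbf{if} $m$ divides $t$: $\hat r^t\leftarrow r(w^t)+\cN(0,\nu_1^2\mathbf I)$
\STATE \textbf{else}: $\hat r^t\leftarrow\hat r^{t-1}+r(w^t)-r(w^{t-1})+\cN(0,\nu_2^2\mathbf I)$
\STATE $g^t\leftarrow u(w^t)+\sum_ia_ie_i+\hat r^t$
\STATE \textbf{if} $\|g^t\|_*\le3\gamma$, output $w^t$ and stop
\STATE $w^{t+1}\leftarrow w^t-\eta\,\A^{-1}g^t/\|g^t\|_*$
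\ENDFOR
\STATE output $w^T$
\end{algorithmic}
\end{algorithm}

The space $\cH$ need not be represented. Each $c_\ell$ is a combination of past queries, and the $G_\ell$ can be sampled one query at a time. Besides the client averages, the server therefore needs only the kernel $\Phi(w)\Phi(w')^*$.

\subsection{Telescoping correction}

A single copy $Y_1$ is not accurate for adaptive queries. Take $\theta=0$ and ask orthonormal queries $q_1,\dots,q_k$. The unit vector parallel to $\sum_iY_1(q_i)q_i$ then has error about $\nu\sqrt k$.

In \textsc{Answer}, the vector $c_\ell$ tracks $Y_\ell-Y_{\ell-1}$, so the answer tracks the last copy $Y_H$. Yet $Y_H$ influences the answers only through updates of $c_H$. We will show that, with high probability, no such update ever occurs.

\begin{proposition}[Adaptive accuracy]\label{prop:oracle}
Let $\|\theta\|\le1$, $\lambda=\log(24QH/\zeta)$, $\tau^2=32\lambda\nu^2$ and $2^H>32/\tau^2$. Suppose \textsc{Answer} receives at most $Q$ unit queries. Each may depend on $\theta$, on the earlier answers, and on randomness independent of $G_1,\dots,G_H$. Then, with probability at least $1-\zeta/2$, every query $q$ satisfies
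\[
|\textsc{Answer}(q)-\ip\theta q|\le(H+1)\tau,
\]
and at most $32/\tau^2$ updates are made in total.
\end{proposition}

The proof is in Appendix~\ref{app:oracle}. Our parameters meet the hypothesis, because $2^H>\alpha^{-2}\ge1/(\lambda\nu^2)=32/\tau^2$.

\section{Differential Privacy Bounds}

Two federations are \emph{adjacent} if one is obtained from the other by replacing one admissible client with another.

\begin{definition}[\cite{dmns,zcdp}]
A mechanism is $(\varepsilon,\delta)$-DP if its output laws $P,P'$ on any adjacent federations satisfy $P(O)\le e^\varepsilon P'(O)+\delta$ for every event $O$. It is $\rho$-zCDP if their R\'enyi divergence of every order $a>1$ is at most $a\rho$.
\end{definition}

A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$ \cite{zcdp}.

\begin{theorem}[Privacy of DP-Fed-TC]\label{thm:privacy}
The whole sequence of iterates of Algorithm~\ref{alg} is $\rho$-zCDP. In particular, if $\varepsilon\le\log(1/\delta)$, it is $(\varepsilon,\delta)$-DP for
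\begin{equation}\label{eq:rho}
\rho=\frac{\varepsilon^2}{9\log(1/\delta)},\qquad\text{that is,}\qquad\alpha=\frac{3\sqrt{\log(1/\delta)}}{N\varepsilon}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:privacy}. Note that the noise level $\nu$ does not depend on the number of rounds.

\section{Convergence with Differential Privacy Guarantee}\label{sec:conv}

We need two conditions on the average loss.

\begin{assumption}\label{as:gap}
$f(w^0)-\inf f\le F_0$, and the sublevel set $\{f\le f(w^0)\}$ is contained in $\cW$.
\end{assumption}

\begin{assumption}\label{as:smooth}
$\nabla f$ is $\beta$-Lipschitz on the set of points within distance $\sqrt{F_0/\beta}$ of that sublevel set.
\end{assumption}

Both hold in the setting of \cite{liang} with $\cW=\R^d$. From here on, $\tO$ hides powers of the logarithmic quantities $H$ and $\lambda$.

\begin{theorem}[Convergence of DP-Fed-TC]\label{thm:main}
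Let the clients be admissible and let Assumptions~\ref{as:gap} and~\ref{as:smooth} hold. Let $\varepsilon\le\log(1/\delta)$ and choose $\rho$ by \eqref{eq:rho}. Then Algorithm~\ref{alg} is $(\varepsilon,\delta)$-DP, and with probability at least $1-\zeta$ its output $\hat w$ satisfies
\begin{equation}\label{eq:main}
\|\nabla f(\hat w)\|_{\A^{-1}}\le168H^{3/2}\sqrt\lambda\,\Big(\Gamma_\sigma\alpha+L_r\sqrt{d_\sigma}\,\alpha+\big(F_0\beta_rL_rd_\sigma\alpha^2\big)^{1/3}\Big).
\end{equation}
For an exact factorization, the following bounds hold with the same probability.
\begin{itemize}
\item \textbf{Non-Convex:}
\[
\|\nabla f(\hat w)\|_{\A^{-1}}^2\le\tO\Big(\frac{\Gamma_\sigma^2\log(1/\delta)}{\varepsilon^2N^2}\Big).
\]
\item \textbf{$\mu$ Strongly-Convex:} if $f$ is $\mu$-strongly convex and $\mu_\sigma=\mu\min_i\Lambda_i$, then
\[
f(\hat w)-\inf f\le\tO\Big(\frac{\Gamma_\sigma^2\log(1/\delta)}{\mu_\sigma\varepsilon^2N^2}\Big).
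\]
\item \textbf{General-Convex:} suppose $f$ is convex and has a minimizer $w^*$ with $\|w^0-w^*\|_{\A}^2\le D_\sigma$. Run the algorithm on $f+\frac{\mu'}2\|\cdot-w^0\|_{\A}^2$, where $\mu'=\Gamma_\sigma\alpha/\sqrt{D_\sigma}$. Then
\[
f(\hat w)-f(w^*)\le\tO\Big(\frac{\Gamma_\sigma\sqrt{D_\sigma\log(1/\delta)}}{\varepsilon N}\Big).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For an exact factorization, the squared gradient norm decays as $N^{-2}$, compared with $N^{-1}$ in \cite{liang} and $N^{-4/3}$ in \cite{arora,diff2}. Apart from $\Gamma_\sigma$, the problem parameters $F_0$, $\beta$ and $d$ enter only through the logarithm $\lambda$.

\begin{corollary}[Communication Complexity]\label{cor:comm}
If the server polls $S$ clients per round, Theorem~\ref{thm:main} needs at most $\lceil N/S\rceil T$ rounds, with $\mathcal O(d)$ numbers per message. If the factorization is exact and $\cH$ is finite-dimensional, a single longer message from each client suffices. In that case each message can itself be made $(\varepsilon,\delta)$-DP, so that the server need not be trusted. The bounds then hold with $N$ replaced by $\sqrt N$.
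\end{corollary}

The leading term of \eqref{eq:main} cannot be improved beyond logarithms, even for convex losses.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $L,\beta>0$, $\varepsilon\le1$ and $\delta\le\varepsilon/30$. Let $k$ be an integer with $1\le k\le\lceil d_\sigma/6\rceil$, and let $N\ge k\lceil1/\varepsilon\rceil$. There is a class of convex, $L$-Lipschitz, $\beta$-smooth clients with $F_0\le L^2/\beta$ and an exact factorization with $\Gamma_\sigma\le L\sqrt k/2$, for which the following holds. Every $(\varepsilon,\delta)$-DP algorithm satisfies, on some federation from the class,
\[
\E\|\nabla f(\hat w)\|_{\A^{-1}}^2\ge\frac{kL^2}{240\,\varepsilon^2N^2}\ge\frac{\Gamma_\sigma^2}{60\,\varepsilon^2N^2}.
\]
\end{theorem}

The proof is a standard Assouad argument and is given in Appendix~\ref{app:lower}.

\section{Applications}\label{sec:examples}

Let $f_j(w)=\E_{x\sim P_j}\mathcal L(w,x)$, where $P_j$ is the data distribution of client $j$. We keep $\varepsilon\le\log(1/\delta)$. Both results below are proved in Appendix~\ref{app:examples}.

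\subsection{Arbitrary models with bounded heterogeneity}

\begin{corollary}\label{cor:chi}
Let each $\mathcal L(\cdot,x)$ be $L$-Lipschitz and $\beta$-smooth, and let $f(w^0)-\inf f\le F_0$. Suppose the admissible clients are those with $\chi^2(P_j\|P_0)\le\kappa$ for a public distribution $P_0$. Then DP-Fed-TC with $\sigma=0$ is $(\varepsilon,\delta)$-DP, and with probability at least $1-\zeta$,
\[
\|\nabla f(\hat w)\|\le\tO\Big(\frac{L\sqrt{\kappa\log(1/\delta)}}{\varepsilon N}\Big).
\]
\end{corollary}

On a data universe with $U$ elements, every client is admissible with $\kappa=U-1$ and $P_0$ uniform. The instance in Theorem~\ref{thm:lower} has $U=2k+1$, so the factor $\sqrt\kappa$ is necessary in the range of that theorem.

\subsection{Neural networks of arbitrary width}

Let the records be pairs $x=(z,y)$ with $z\in\R^p$, $\|z\|\le1$ and $|y|\le1$. The distributions $P_j$ are arbitrary. Consider a network with weights $w=(W_1,\dots,W_K)$, hidden layers $h_k$ and scalar output $o$:
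\[
h_0=z,\qquad h_k=\phi(W_kh_{k-1})\quad(1\le k<K),\qquad o=W_Kh_{K-1}.
\]
The activation $\phi$ acts coordinatewise and is entire, with $\phi(0)=0$. Examples are GELU, the error function and the sine. We use the squared loss with a penalty on large spectral norms:
\[
\mathcal L(w,x)=\tfrac12(o-y)^2+\sum_{k=1}^K\operatorname{dist}_F\big(W_k,\{W:\|W\|_{\op}\le R\}\big)^2 .
\]

\begin{corollary}\label{cor:net}
Suppose $\|W_k^0\|_{\op}\le R$ for all $k$. There is a constant $C$, depending only on $K$, $R$ and $\phi$, such that for all layer widths DP-Fed-TC is $(\varepsilon,\delta)$-DP and, with probability at least $1-\zeta$,
\[
\|\nabla f(\hat w)\|_{\A^{-1}}\le\tO\Big(\frac{C\min\{p,\sqrt{d_\sigma}\}\sqrt{\log(1/\delta)}}{\varepsilon N}\Big).
\]
\end{corollary}

\begin{remark}
With $\sigma=0$ this is a Euclidean bound in which the widths appear only inside a logarithm. The constant $C$ grows rapidly with the depth, and we do not claim that the factor $p$ is optimal for networks. Suppose further that the inputs lie in a public ellipsoid $\{Bz':\|z'\|\le1\}$ with $\|B\|_{\op}\le1$. Then the same proof replaces $p$ by $\max\{1,\|B\|_{\HS}^2\}$. For a Fourier ellipsoid with semi-axes $i^{-s}$ and $s>1/2$, this is a constant.
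\end{remark}

\section{Conclusion}

A logarithmic number of noisy copies, combined by telescoping corrections, keeps the Gaussian mechanism accurate along the whole trajectory of an optimizer. For factorized gradients, a private stationary point therefore costs, up to logarithms, no more than one gradient from that mechanism. Whether the exponent $2/3$ can be improved for all smooth Lipschitz losses in high dimension is not settled here.

\appendix

\section{Proof of Proposition~\ref{prop:oracle}}\label{app:oracle}

Condition on the independent randomness, so that each query is a fixed function of the earlier answers. Every while loop terminates, because an update reduces $|E|$ by exactly $\tau$. The answers are determined by the times, levels and signs of the updates. Hence only countably many queries can occur, and we may assume that each $G_\ell$ is additive on their integer combinations.

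Put $G_0=0$ and
\[
D_\ell=Y_\ell-Y_{\ell-1}=\mathbf 1_{\ell=1}\ip\theta\cdot+\nu(G_\ell-G_{\ell-1}).
\]
Let $B_\ell$ be the total number of updates of $c_\ell$, and set $B_0=B_{H+1}=0$.

\medskip\noindent\textbf{Step 1: a mistake bound.} Fix $\ell$. List the updates of $c_\ell$ as signed queries $s_iq_i$, for $i=1,\dots,B_\ell$, and put $S_\ell=\sum_is_iq_i$. Just before update $i$ we have $c_\ell=\tau\sum_{i'<i}s_{i'}q_{i'}$. The update rule therefore gives
\[
s_iD_\ell(q_i)>\tau+\tau\sum_{i'<i}\ip{s_iq_i}{s_{i'}q_{i'}}.
\]
Summing over $i$ and using $\|q_i\|=1$, we obtain
\begin{equation}\label{eq:perc}
D_\ell(S_\ell)\ge\tau B_\ell+\frac\tau2\big(\|S_\ell\|^2-B_\ell\big)=\frac\tau2\big(B_\ell+\|S_\ell\|^2\big).
\end{equation}

\medskip\noindent\textbf{Step 2: three levels determine the run.} Keep $\ell$ fixed, and condition on all $G_k$ with $k\notin\{\ell-1,\ell\}$. This fixes $D_k$ for every level $k\notin\{\ell-1,\ell,\ell+1\}$.

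A \emph{record} is a finite list of triples (query number, level, sign), with the level in $\{\ell-1,\ell,\ell+1\}\cap\{1,\dots,H\}$. There are at most $(6Q)^B$ records of length $B$. Each record defines a simulated run, in which these levels are updated as the record dictates and all other levels follow the algorithm. Under our conditioning the simulated run is deterministic, and so is the sum $S$ of its signed level-$\ell$ queries.

Consequently, $\nu(G_\ell-G_{\ell-1})(S)$ is a centered Gaussian with variance at most $2\nu^2\|S\|^2$. For a record of length $B\ge1$, it exceeds $2\nu\sqrt{\lambda B}\,\|S\|$ with probability at most $e^{-\lambda B}$. The probability that this happens for some record is at most
\[
\sum_{B\ge1}(6Qe^{-\lambda})^B=\sum_{B\ge1}\Big(\frac\zeta{4H}\Big)^B\le\frac\zeta{3H}.
\]
By induction on the query number, the true run equals the simulation of its own record. That record has length $\bar B_\ell=B_{\ell-1}+B_\ell+B_{\ell+1}$. Now remove the conditioning and take a union bound over $\ell$. With probability at least $1-\zeta/3$,
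\begin{equation}\label{eq:desc}
D_\ell(S_\ell)\le V_\ell\|S_\ell\|\quad\text{for all }\ell,\qquad\text{where }V_\ell=\mathbf 1_{\ell=1}+2\nu\sqrt{\lambda\bar B_\ell}.
\end{equation}
If $\bar B_\ell=0$, then $S_\ell=0$ and the inequality is trivial.

\medskip\noindent\textbf{Step 3: geometric decay.} On this event, \eqref{eq:perc} and \eqref{eq:desc} give
\[
B_\ell\le\frac{2V_\ell}\tau\|S_\ell\|-\|S_\ell\|^2\le\frac{V_\ell^2}{\tau^2}\le\frac{2\cdot\mathbf 1_{\ell=1}}{\tau^2}+\frac{\bar B_\ell}4,
\]
where the last step uses $\tau^2=32\lambda\nu^2$. Equivalently,
\[
3B_\ell\le B_{\ell-1}+B_{\ell+1}+\frac8{\tau^2}\mathbf 1_{\ell=1}.
\]
Multiply by $2^\ell$ and sum over $\ell$. The finite quantity $Z=\sum_{\ell=1}^H2^\ell B_\ell$ satisfies $3Z\le2Z+Z/2+16/\tau^2$, so $Z\le32/\tau^2$. This bounds the total number of updates. Since $2^H>32/\tau^2$ and $B_H$ is an integer, it also forces $B_H=0$.

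\medskip\noindent\textbf{Step 4: the last copy is accurate.} Consider the run in which $c_H$ is held at zero. Its queries are independent of $G_H$. So all of them satisfy $\nu|G_H(q)|\le\tau$, except with probability at most $2Qe^{-16\lambda}\le\zeta/12$. When $B_H=0$, this run is the true run.

When \textsc{Answer} returns, we have $|\ip{c_\ell}q-D_\ell(q)|\le\tau$ for every $\ell$. Since $\sum_\ell D_\ell=Y_H$, the answer is within $H\tau$ of $Y_H(q)$, and hence within $(H+1)\tau$ of $\ip\theta q$. The total failure probability is at most $\zeta/3+\zeta/12<\zeta/2$. \qed

\section{Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}

Sample the Gaussian processes by Gram--Schmidt orthogonalization. When a query leaves the span of the earlier ones, let $b$ be the new unit direction, and draw $Y_\ell(b)\sim\cN(\ip\theta b,\nu^2)$ independently for $\ell=1,\dots,H$. Values on the span follow by linearity. This has the required law, because $b$ is determined by the past, and the values $G_\ell(b)$ are conditionally independent standard Gaussians.

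Take as the transcript all these draws, together with the noisy values and noisy differences of $r$. The iterates are functions of the transcript. Given the past, each scalar entry is Gaussian, with a variance that does not depend on the data.

Fix adjacent federations and a transcript. Let $\Delta_i$ be the difference between the two conditional means of entry $i$, divided by its standard deviation. We bound $\sum_i\Delta_i^2$ in three parts.
\begin{itemize}
\item We have $\|\theta-\theta'\|\le2/N$. By Bessel's inequality, the draws $Y_\ell(b)$ contribute at most $4H/(N^2\nu^2)=2\rho/3$.
\item The values of $r$ contribute at most $4ML_r^2/(N^2\nu_1^2)=2\rho/3$.
\item Since $\|\A^{-1}g\|\le\|g\|_*$, each step has Euclidean length at most $\eta$. So the differences of $r$ contribute at most $4T\beta_r^2\eta^2/(N^2\nu_2^2)=2\rho/3$.
\end{itemize}
Thus $\sum_i\Delta_i^2\le2\rho$ on every transcript.

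Under the second federation, the likelihood ratio is $X=\exp(\sum_i\Delta_i\xi_i-\frac12\sum_i\Delta_i^2)$. Here the $\xi_i$ are independent standard Gaussians and the $\Delta_i$ are predictable. The variable $\exp(a\sum_i\Delta_i\xi_i-\frac{a^2}2\sum_i\Delta_i^2)$ has mean one, so $\E X^a\le e^{a(a-1)\rho}$ for all $a>1$. This is $\rho$-zCDP.

Finally, \eqref{eq:rho} gives $\rho+2\sqrt{\rho\log(1/\delta)}\le\varepsilon/9+2\varepsilon/3\le\varepsilon$. \qed

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:comm}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Privacy is Theorem~\ref{thm:privacy}. We first show that, with probability at least $1-\zeta$, every computed gradient satisfies
\begin{equation}\label{eq:acc}
\|g^t-\nabla f(w^t)\|_*\le\gamma .
\end{equation}

\smallskip\noindent\textbf{The factorized part.} The algorithm makes at most $dT\le Q$ queries. For fixed data, they depend only on the earlier answers and on the remainder noise, which is independent of the $G_\ell$. So Proposition~\ref{prop:oracle} applies. With probability at least $1-\zeta/2$, we have $|a_i-\ip{\Phi(w^t)\theta}{e_i}|\le(H+1)\tau\|v_i\|$ for all $i$ in all rounds. Moreover $\sum_i\Lambda_i\|v_i\|^2\le\Gamma_\sigma^2$, $H\ge2$ and $\tau\le14\sqrt{H\lambda}\,\alpha$. Hence
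\[
\Big\|\sum_ia_ie_i-\Phi(w^t)\theta\Big\|_*\le(H+1)\tau\Gamma_\sigma\le21H^{3/2}\sqrt\lambda\,\Gamma_\sigma\alpha\le\gamma/2 .
\]

\smallskip\noindent\textbf{The remainder.} The error $\hat r^t-r(w^t)$ is a sum of independent noise vectors whose laws do not depend on the iterates. Each of its coordinates in the basis $(e_i)$ has variance at most $\nu_1^2+(m-1)\nu_2^2$.

If $m\ge2$, then $T\le mM\le2(m-1)M$ and $(m-1)\beta_r\eta\le L_r$. So for every $m$ this variance is at most $18ML_r^2\alpha^2$. Except with probability $2Qe^{-\lambda}\le\zeta/12$, all coordinates in all rounds are at most $\sqrt{2\lambda}$ standard deviations in absolute value. On that event,
\[
\|\hat r^t-r(w^t)\|_*^2\le36\lambda Md_\sigma L_r^2\alpha^2 .
\]
If $T=1$, then $M=1$. Otherwise $T\le2F_0\beta/\gamma^2$, so $T\eta\le2F_0/\gamma$. In both cases $M\le1+2F_0\beta_r/(\gamma L_r)$. By \eqref{eq:gamma0}, the last display is therefore at most
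\[
36\lambda\big(\gamma_0^2+2\gamma_0^3/\gamma\big)\le108\lambda\gamma_0^2\le\gamma^2/4 .
\]
This proves \eqref{eq:acc}.

\smallskip\noindent\textbf{Descent.} Assume \eqref{eq:acc}. Suppose that $f(w^t)\le f(w^0)$, so that $w^t\in\cW$, and that $\|g^t\|_*>3\gamma$. The step has length at most $\eta\le\sqrt{F_0/\beta}$, so Assumption~\ref{as:smooth} applies along it. Using $\beta\eta\le\gamma$,
\[
f(w^{t+1})\le f(w^t)-\eta\big(\|g^t\|_*-\gamma\big)+\frac{\beta\eta^2}2\le f(w^t)-\frac32\gamma\eta .
\]
By induction, the iterates stay in the sublevel set. For either value of the minimum defining $\eta$, we have $T\gamma\eta\ge F_0$. So $T$ such steps would decrease $f$ by more than $F_0$, which is impossible. The algorithm therefore stops at a round with $\|g^t\|_*\le3\gamma$. At that point $\|\nabla f(\hat w)\|_*\le4\gamma$, which is \eqref{eq:main}.

\smallskip\noindent\textbf{Exact factorizations.} The non-convex bound is \eqref{eq:main} with $L_r=0$. For strongly convex $f$, use
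\[
f(\hat w)-\inf f\le\frac{\|\nabla f(\hat w)\|^2}{2\mu}\le\frac{\|\nabla f(\hat w)\|_*^2}{2\mu_\sigma}.
\]
For convex $f$, let $\tilde f=f+\frac{\mu'}2\|\cdot-w^0\|_{\A}^2$. The added gradient is public and is absorbed into $u$. The sublevel set of $\tilde f$ at $w^0$ lies inside that of $f$. Hence $\tilde f$ satisfies both assumptions, with the same $F_0$ and with smoothness $\beta+\mu'(1+4\sigma)$. It is $\mu'$-strongly convex in the norm $\|\cdot\|_{\A}$, whose dual is $\|\cdot\|_*$. Therefore
\[
f(\hat w)-f(w^*)\le\tilde f(\hat w)-\inf\tilde f+\frac{\mu'D_\sigma}2\le\frac{\|\nabla\tilde f(\hat w)\|_*^2}{2\mu'}+\frac{\mu'D_\sigma}2=\tO\big(\Gamma_\sigma\alpha\sqrt{D_\sigma}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comm}]
Each iteration polls all clients in $\lceil N/S\rceil$ rounds. For an exact factorization, the algorithm depends on the data only through $\theta$, so each client can send $\theta_j$ once.

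For the last claim, define all parameters with $\alpha=1/\sqrt{N\rho}$. Each client sends $H$ independent draws from $\cN(\theta_j,N\nu^2\mathbf I)$. This message is zCDP with parameter $4H/(2N\nu^2)=\rho/3$. The averages of these draws over the clients have the law of $Y_1,\dots,Y_H$, so the accuracy proof applies unchanged.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $k_\sigma=\#\{i:\Lambda_i\ge1/2\}$. We first check that $d_\sigma\le6k_\sigma$. This is clear for $\sigma=0$. Otherwise, index the frequencies by $|i|\le d/2$ and put $s=d/(2\pi\sqrt\sigma)$. The inequalities $2|i|/d\le|\sin(\pi i/d)|\le\pi|i|/d$ give
\[
k_\sigma\ge\min\{d,\max\{1,s\}\},\qquad d_\sigma\le1+\int_\R\frac{dt}{1+16\sigma t^2/d^2}=1+\frac{\pi^2s}2 .
\]
Together with $d_\sigma\le d$, this proves the claim. It also gives $d_\sigma/24\le k_\sigma/4\le\operatorname{tr}\A^{-2}\le d_\sigma$, as stated in Table~\ref{tab}.

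Relabel the basis so that $\Lambda_1,\dots,\Lambda_k\ge1/2$. Let $h$ be the Huber function whose gradient at $w$ is the projection of $\beta w$ onto the ball of radius $L/2$. A client holds a record $x\in\{0,\pm e_1,\dots,\pm e_k\}$ and has loss
\[
h(w)-\tfrac L2\ip xw .
\]
These losses are convex, $L$-Lipschitz and $\beta$-smooth. Every average of them has gap at most $L^2/(8\beta)$ at $w^0=0$. They factorize exactly, with $u=\nabla h$, $\cH=\operatorname{span}(e_1,\dots,e_k)$, $\theta_j=x_j$ and $\Phi\theta=-\frac L2\theta$. Thus $\Gamma_\sigma\le L\sqrt k/2$.

Let $g=\lceil1/\varepsilon\rceil$, and draw $b$ uniformly from $\{\pm1\}^k$. For each $i\le k$, give the record $b_ie_i$ to $g$ clients. Give the record $0$ to all other clients. Then
\[
\ip{\nabla f(\hat w)}{e_i}=\ip{\nabla h(\hat w)}{e_i}-\frac{b_iLg}{2N}.
\]
This has absolute value at least $Lg/(2N)$ on the event $E_i=\{b_i\ip{\nabla h(\hat w)}{e_i}\le0\}$.

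Fix all signs except $b_i$, and let $p_\pm$ be the probability of $E_i$ when $b_i=\pm1$. The two federations differ in $g$ clients, and $g\varepsilon\le2$. Group privacy gives
\[
1-p_-\le e^2p_++ge^2\delta\le e^2p_++\tfrac12 .
\]
Hence $\mathbb P(E_i)\ge1/(4e^2)\ge1/30$. Summing over $i\le k$,
\[
\E\|\nabla f(\hat w)\|_*^2\ge\frac k2\cdot\frac1{30}\cdot\frac{L^2g^2}{4N^2}\ge\frac{kL^2}{240\,\varepsilon^2N^2}.
\]
The same bound therefore holds for some fixed $b$. \qed

\section{Proofs for Section~\ref{sec:examples}}\label{app:examples}

\begin{proof}[Proof of Corollary~\ref{cor:chi}]
Take $\cW=\R^d$, $\cH=L^2(P_0)$ and
\[
\theta_j=\frac{dP_j/dP_0-1}{\sqrt\kappa},\qquad u(w)=\E_{P_0}\nabla\mathcal L(w,x),\qquad\Phi(w)\theta=\sqrt\kappa\,\E_{P_0}\big[\theta(x)\nabla\mathcal L(w,x)\big].
\]
This is an exact factorization, since $\|\theta_j\|^2=\chi^2(P_j\|P_0)/\kappa\le1$. Moreover $\|\Phi(w)\|_{\HS}^2=\kappa\,\E_{P_0}\|\nabla\mathcal L(w,x)\|^2\le\kappa L^2$. Now apply Theorem~\ref{thm:main}.
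\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:net}]
Throughout, $C$ denotes constants depending only on $K$, $R$ and $\phi$.

When all spectral norms are bounded by a constant, induction over the layers gives $\|h_k\|\le C$ and $|o|\le C$. The chain rule and the inequality $\|v\odot v'\|\le\|v\|\|v'\|$ for coordinatewise products bound the first and second directional derivatives of $o$ in the same way. Since $f\ge0$, we may take $F_0=C$.

The penalty confines the sublevel set to
\[
\cW=\{w:\|W_k\|_{\op}\le R+\sqrt{F_0}\text{ for all }k\}.
\]
The penalty is $2$-smooth, so both assumptions hold with a constant $\beta\ge1$. We let $u$ be the gradient of the penalty. It remains to factorize the gradient of the squared loss.

Say that a vector-valued map $v(w,x)$ has \emph{type} $(a,s)$ if, for all $w\in\cW$ and all records $x$,
\[
v(w,x)=\Psi(w)\vartheta(x),\qquad\|\vartheta(x)\|\le1,\quad\|\Psi(w)\|_{\op}\le a,\quad\|\Psi(w)\|_{\HS}\le as,
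\]
where $\vartheta$ takes values in some Hilbert space. Both $z$ and $y$ have type $(1,\sqrt p)$. Let $v$ and $v'$ have types $(a,s)$ and $(a',s)$. The following rules hold.
\begin{enumerate}
\item If $\|B(w)\|_{\op}\le b$, then $B(w)v$ has type $(ab,s)$.

\item $v\otimes v'$ has type $(aa',s^2)$. Use $\Psi\otimes\Psi'$ and $\vartheta\otimes\vartheta'$.

\item $v\odot v'$ has type $(aa',s)$. Its operator consists of the rows $\Psi_i\otimes\Psi_i'$ of $\Psi\otimes\Psi'$, so its operator norm is at most $aa'$. Its squared Hilbert--Schmidt norm is
\[
\sum_i\|\Psi_i\|^2\|\Psi_i'\|^2\le a^2\|\Psi'\|_{\HS}^2 .
\]

\item If $v_n$ has type $(a_n,s)$ with $a_n>0$, and $a=\sum_na_n<\infty$, then $\sum_nv_n$ has type $(a,s)$. Use $\vartheta=\bigoplus_n\sqrt{a_n/a}\,\vartheta_n$ and the block row $\Psi=(\sqrt{a/a_n}\,\Psi_n)_n$. Then $\Psi\Psi^*=\sum_n(a/a_n)\Psi_n\Psi_n^*$ has norm at most $a^2$ and trace at most $a^2s^2$.
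\end{enumerate}

Write $\phi(t)=\sum_{n\ge1}\phi_nt^n$. By rules 1, 3 and 4, $\phi(v)$ has type $(\sum_n|\phi_n|a^n,s)$. Likewise, $\phi'(v)\odot v'$ has type $(a'\sum_nn|\phi_n|a^{n-1},s)$. Both series converge because $\phi$ is entire.

By induction, every $h_k$ has type $(C,\sqrt p)$. So do the backpropagated errors
\[
\chi_K=o-y,\qquad\chi_k=\phi'(W_kh_{k-1})\odot W_{k+1}^\top\chi_{k+1}\quad(k<K).
\]
The gradient of $\frac12(o-y)^2$ with respect to $W_k$ is $\chi_k\otimes h_{k-1}$, which has type $(C,p)$ by rule 2. By rules 1 and 4, the full gradient also has type $(C,p)$. Write it as $\Phi(w)\vartheta(x)$.

Setting $\theta_j=\E_{P_j}\vartheta(x)$ gives an exact factorization with $\Gamma_\sigma\le C\min\{p,\sqrt{d_\sigma}\}$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\end{document}
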